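\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\hA}{\widehat{A}}
\newcommand{\hB}{\widehat{B}}

\title{\LARGE \bf Cutset Majorization of the Whole Gramian Spectrum\\
for a Network Consensus Model with Self-Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The controllability-Gramian submatrix of $p$ target nodes is studied, for an ergodic directed consensus network in which a cutset of $r$ nodes separates the targets from the inputs. Roy and Xue bounded its largest eigenvalue by $pM$, where $M$ is the largest diagonal Gramian entry on the cutset. It is shown here that, if the nodes behind the cutset have self-weights at least $\delta$, then over a horizon of $N$ steps the eigenvalues after the first $rj$ sum to at most $e^{-\delta j^2/N}pM$. For fixed $\delta\in(0,1)$ and $\sqrt{N\log N}\ll j\ll N$, the best possible exponent is found to be asymptotic to $\frac{\pi^2}{4}\frac{\delta}{1-\delta}\frac{j^2}{N}$. Decay rates that do not depend on the horizon are also obtained. In particular, if all self-weights lie in a fixed interval $[\delta,1-\delta]$ with $\delta>0$, then the worst-case energy for controlling $n$ nodes with $m$ inputs grows at least exponentially in $n/m$, at every horizon. No symmetry, spectral gap, or bound on non-normality is assumed.
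\end{abstract}

\section{Introduction}

The energy needed to steer a group of target nodes in a consensus network is determined by a principal submatrix of the controllability Gramian. Roy and Xue \cite{royxue} tied this submatrix to cutsets of the network's graph. Suppose that a cutset separates the inputs from $p$ targets, and let $M$ be the largest diagonal Gramian entry on the cutset. Their Theorem 3 states that the entries of the target submatrix are at most $M$, and that its largest eigenvalue is at most $pM$. Sarker and Roy \cite{sarker} obtained similar comparisons for $\ell_p$ gains, frequency responses and Markov parameters. These results say that one target is no easier to move than the most accessible cutset node. They do not involve the size of the cutset, and so they do not measure the cost of moving many targets independently through a narrow one.

That cost is set by the small eigenvalues, which have been studied mainly for the full Gramian. Pasqualetti, Zampieri and Bullo \cite{pzb} gave an exponential bound whose prefactor is the squared condition number of an eigenvector matrix. The bound of Bof, Baggio and Zampieri \cite{bof} involves a spectral gap and the ratio of the extreme eigenvector centralities. Both prefactors can be exponentially large for a directed consensus network. Olshevsky \cite{olshevsky} proved a bound whose exponent is of order $(n/m)^2/N$, for $n$ states, $m$ inputs and horizon $N$, when the state matrix is Hermitian with spectrum in $[-1,1]$. Eigenvalue decay is also well studied for Lyapunov equations \cite{penzl,baker}, and the growth of energy along chains has been examined for particular network families \cite{chen,klickstein}.

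The aim of this study is to extend the cutset majorization from the largest eigenvalue to the whole spectrum, with bounds that hold uniformly over directed topologies. Let $r$ be the size of the cutset, and let $\delta$ be a lower bound on the self-weights behind it. The contributions are:
\begin{enumerate}
\item A proof that the eigenvalues after the first $rj$ sum to at most $e^{-\delta j^2/N}pM$ (Theorem \ref{thm:main}). The case $j=0$ contains Theorem 3 of \cite{royxue}.
\item The optimal constant in the exponent, for fixed $\delta\in(0,1)$ and $\sqrt{N\log N}\ll j\ll N$ (Theorem \ref{thm:sharp}).
\item Decay rates that are independent of the horizon, for $\delta>0$ (Theorem \ref{thm:free}). If all self-weights are bounded away from $0$ and $1$, these give exponential growth of the worst-case control energy with no condition number, gap or centrality ratio (Theorem \ref{thm:energy}).
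\end{enumerate}
Some hypothesis such as $\delta>0$ is needed for decay, because a pure delay line has an identity Gramian. The bounds address the worst case over directed networks, and special classes such as symmetric networks may admit faster decay.

The analysis starts from the representation of target responses through cutset responses used in \cite{royxue,sarker}. The additional observation is that self-weights keep the cutset-to-target transfer functions bounded on a region larger than the unit disk. Classical ideas on $n$-widths of analytic functions, due to Babenko \cite{babenko} and to Fisher and Micchelli \cite{fisher}, then apply. A related square-root effective dimension appears for the Bernstein basis in \cite{gunturk}.

Section 2 describes the model, and Section 3 reduces eigenvalue bounds to an approximation problem. Section 4 contains the main results and their consequences for target control. Section 5 gives examples.

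\section{Model}

We use the input-output network consensus model of \cite{royxue},
\[
{\bf x}[k+1]=A{\bf x}[k]+B{\bf u}[k].
\]
Here $A=[a_{il}]$ is an $n\times n$ row-stochastic, irreducible and aperiodic matrix. The columns of $B$ are the indicator vectors of a set ${\cal S}$ of $m\ge1$ {\em source nodes}. A set ${\cal T}$ of $p\ge1$ {\em target nodes} is to be steered. The network's graph has an edge from $l$ to $i$ when $a_{il}>0$, and $a_{ii}$ is called the {\em self-weight} of node $i$.

A {\em separating cutset} is a set ${\cal C}$, disjoint from ${\cal T}$, that meets every directed path from ${\cal S}$ to ${\cal T}$. It may contain sources. We fix such a set and write $r=|{\cal C}|$. The nodes {\em behind} the cutset are those that have a directed path to ${\cal T}$ avoiding ${\cal C}$. They form a set ${\cal V}\supseteq{\cal T}$, of size $\nu$, which contains no source. Every edge into ${\cal V}$ starts in ${\cal V}\cup{\cal C}$, so
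\begin{equation}\label{eq:behind}
{\bf x}_{\cal V}[k+1]=\hA\,{\bf x}_{\cal V}[k]+\hB\,{\bf x}_{\cal C}[k],
\end{equation}
where $[\hA\ \ \hB]$ is a row-stochastic submatrix of $A$. By irreducibility, $\hA$ has spectral radius less than $1$.

Throughout, $\delta\in[0,1)$ is a number such that
\[
a_{ii}\ge\delta\qquad\text{for all } i\in{\cal V}.
\]
The choice $\delta=0$ is always available. We set
\[
q=1-\delta,\qquad \kappa=\delta/q,\qquad P=(\hA-\delta I)/q,\qquad Q=\hB/q .
\]
The matrix $[P\ \ Q]$ is row-stochastic, and the Perron root of $P$ is less than $1$. Hence
$H=\sum_{\ell\ge0}P^\ell Q=(I-\hA)^{-1}\hB$ is row-stochastic.

\section{Preliminaries: The Gramian Behind a Cutset}

The Gramian over $N\ge1$ steps is $W(N)=\sum_{k=0}^{N-1}A^kB(A^kB)^T$. Its principal submatrix on a set ${\cal B}$ is written $W({\cal B},N)$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of $W({\cal T},N)$, and put
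\[
\Delta(d)=\sum_{i>d}\lambda_i,\qquad M=\max_{c\in{\cal C}}W(N)_{cc},\qquad
\beta_t=\sum_{c\in{\cal C}}H_{tc}\sqrt{W(N)_{cc}}\le\sqrt M .
\]

\begin{definition}
The {\em worst-case target-control energy} $E_{\max}$ is the supremum, over goals of unit two-norm, of the least energy $\sum_{k<N}\|{\bf u}[k]\|^2$ that drives the targets from ${\bf x}[0]=0$ to the goal in $N$ steps. The {\em cutset-control energy} $E_{\cal C}$ of \cite{royxue} is the least energy that drives some cutset node to the value $1$ in $N$ steps.
\end{definition}

The usual minimum-energy formula gives $E_{\max}=1/\lambda_p$ and $E_{\cal C}=1/M$. Whenever energies are compared, we assume that $M>0$.

Let $h_i=\sum_{k<N}{\bf e}_i^TA^kB\,z^k$ be the impulse response at node $i$, with the Euclidean norm on its coefficients. Then $W(N)$ is the Gram matrix of the $h_i$. By \eqref{eq:behind},
\begin{equation}\label{eq:rep}
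h_t=\sum_{c\in{\cal C}}G_{tc}h_c \bmod z^N\quad(t\in{\cal V}),\qquad G(z)=z(I-z\hA)^{-1}\hB .
\end{equation}
Since $I-z\hA=(1-\delta z)I-qzP$, we have
\begin{equation}\label{eq:phi}
G=\sum_{\ell\ge0}\phi^{\ell+1}P^\ell Q,\qquad
\phi=\frac{qz}{1-\delta z}=\frac{s-1}{s+1+2\kappa},\qquad s=\frac{1+z}{1-z}.
\end{equation}
The disk $|z|<1$ is the half-plane $\re s>0$, while $|\phi|<1$ is the half-plane $\re s>-\kappa$. The coefficients in \eqref{eq:phi} are nonnegative, and therefore
\begin{equation}\label{eq:bounded}
G_{tc}\text{ is analytic and }|G_{tc}|\le H_{tc}\text{ on the half-plane }\re s>-\kappa .
\end{equation}
We also record the identity
\begin{equation}\label{eq:defect}
|1-\delta z|^2(1-|\phi|^2)=\delta|1-z|^2+q(1-|z|^2).
\end{equation}

For a scalar function $f=\sum f_kz^k$ analytic at $0$, let $\|f\|_{(N)}$ be the operator norm of multiplication by $f$ modulo $z^N$. Then
\begin{equation}\label{eq:toeplitz}
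\|f\|_{(N)}\le\sum_{k<N}|f_k|,\qquad \|f\|_{(N)}\le\rho^{-N}\max_{|z|=\rho}|f|,
\end{equation}
where the second bound requires $f$ to be analytic on $|z|\le\rho$, with $0<\rho\le1$. The first bound is the triangle inequality. The second follows from Parseval's identity on $|z|=\rho$.

\begin{lemma}\label{lem:reduce}
Let ${\cal F}$ be a complex linear space of functions analytic at $z=0$, with $\dim{\cal F}\le j$. Suppose that for all $t\in{\cal T}$ and $c\in{\cal C}$ there is $f_{tc}\in{\cal F}$ with $\|G_{tc}-f_{tc}\|_{(N)}\le\epsilon H_{tc}$. Then $\Delta(rj)\le\epsilon^2\sum_{t\in{\cal T}}\beta_t^2$.
\end{lemma}

\begin{proof}
The vectors $fh_c \bmod z^N$, with $f\in{\cal F}$ and $c\in{\cal C}$, span a space of dimension at most $rj$. By \eqref{eq:rep}, $h_t$ is within distance $\epsilon\beta_t$ of this space. By the Eckart--Young theorem, the squared distances sum to at least $\Delta(rj)$.
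\end{proof}

\section{Main Results}

We first bound every tail of the spectrum in terms of the cutset. The decay factor does not depend on the number of nodes, the number of sources, or the weights of edges between distinct nodes.

\begin{theorem}\label{thm:main}
Consider a separating cutset of size $r$, behind which all self-weights are at least $\delta\ge0$. For every horizon $N$ and every integer $j\ge0$,
\[
\sum_{i>rj}\lambda_i\big(W({\cal T},N)\big)\ \le\ e^{-\delta j^2/N}\sum_{t\in{\cal T}}\beta_t^2\ \le\ e^{-\delta j^2/N}\,pM .
\]
\end{theorem}

\begin{proof}
If $\delta=0$ or $j=0$, apply Lemma \ref{lem:reduce} with ${\cal F}=\{0\}$, using \eqref{eq:bounded} and \eqref{eq:toeplitz} with $\rho=1$. If $j\ge N$, the polynomials of degree less than $N$ give $\Delta(rj)=0$. So let $\delta>0$ and $\alpha=j/N\in(0,1)$.

We recall Babenko's approximation \cite{babenko}. Let $F=\sum F_k\zeta^k$ be bounded and analytic in $|\zeta|<1$, and let $0<\theta<1$. At $\zeta=\theta e^{i\omega}$,
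\[
F(\zeta)-\sum_{k<j}(1-\theta^{2(j-k)})F_k\zeta^k=\theta^j\sum_{k\ge0}\theta^{|k-j|}F_ke^{ik\omega}.
\]
Up to a factor of modulus one, the last sum is the Poisson integral of the boundary function $\zeta^{-j}F$. Thus $F$ is within $\theta^j\sup|F|$ of a polynomial of degree less than $j$, on $|\zeta|\le\theta$.

Now choose
\[
\epsilon=\frac{\kappa\alpha^2}{4+2\kappa\alpha}\in(0,\tfrac12),\qquad
u=\sqrt{\frac{\kappa+\epsilon}{\kappa+1/\epsilon}},\qquad
\rho=\frac{1-\epsilon}{1+\epsilon},\qquad \theta=\frac{1-u}{1+u}.
\]
In the $s$-plane, $|z|\le\rho$ is the disk with diameter $[\epsilon,1/\epsilon]$. The map
\[
\zeta=\frac{s+\kappa-\Lambda}{s+\kappa+\Lambda},\qquad \Lambda=\sqrt{(\kappa+\epsilon)(\kappa+1/\epsilon)},
\]
takes this disk onto $|\zeta|\le\theta$, and takes $\re s>-\kappa$ onto $|\zeta|<1$. By \eqref{eq:bounded} and \eqref{eq:toeplitz}, Lemma \ref{lem:reduce} applies to the span of $1,\zeta,\dots,\zeta^{j-1}$, with error factor $\rho^{-N}\theta^j$.

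It remains to estimate this factor. We have
\[
\epsilon(1+\kappa\epsilon)=\kappa\alpha^2\,\frac{4+2\kappa\alpha+\kappa^2\alpha^2}{(4+2\kappa\alpha)^2}\le\frac{\kappa\alpha^2}{4},
\qquad\text{so}\qquad
\frac{u^2}{\epsilon^2}=\frac{\kappa+\epsilon}{\epsilon(1+\kappa\epsilon)}\ge\frac4{\alpha^2}.
\]
By convexity, $\artanh u\ge(2/\alpha)\artanh\epsilon$, which says that $\theta^j\le\rho^{2N}$. Hence $(\rho^{-N}\theta^j)^2\le\rho^{2N}\le e^{-4N\epsilon}$. Finally,
$4N\epsilon=\delta j^2/(qN+\delta j/2)\ge\delta j^2/N$.
\end{proof}

Taking $j=0$ gives $\lambda_1\le pM$. Taking also a single target bounds each diagonal entry by $M$, from which the other items of \cite[Theorem 3]{royxue} follow by positive semidefiniteness. For $\delta>0$ and $0<\epsilon<1$, the theorem adds that at most $r\lceil\sqrt{(N/\delta)\log(1/\epsilon)}\,\rceil$ eigenvalues exceed $\epsilon pM$, although the rank may be of order $rN$.

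{\em Remark:} Short cycles can take the place of self-weights. Suppose only that the diagonal entries of $\hA^g$ are at least $\delta$, for some integer $g\ge1$. Write $G(z)=\sum_{l<g}z^{l+1}G_l(z^g)$, where $G_l(w)=(I-w\hA^g)^{-1}\hA^l\hB$. Because $q/(1-\delta w)=q+\delta\phi(w)$, each $G_l$ is a power series in $\phi(w)$ with nonnegative coefficients. Also $\sum_lG_l(1)=H$. Multiplication by $z^g$ modulo $z^N$ splits into shifts of length at most $\lceil N/g\rceil$. Approximating each $G_l$ as above therefore gives
$\Delta(grj)\le \exp(-\delta j^2/\lceil N/g\rceil)\,pM$.

\medskip
Next, we determine the best exponent. The preceding proof used functions with a single repeated pole, and it is better to spread the poles out. The same arrangement serves for both the upper and the lower bound. It is described by
\[
\xi_0=4/\pi,\qquad \psi(\xi)=\min\{\xi_0^{-2},|\xi|^{-2}\}.
\]

\begin{lemma}\label{lem:blaschke}
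For each $\eta>0$ there is $\eta'>0$ with the following property. For all large $j$, there is a product $b(\xi)=\prod_{i=1}^j\frac{\xi-\omega_i}{\xi+\overline\omega_i}$, with $\re\omega_i>0$, that has no pole in ${\cal U}=\{\xi:|\re\xi|\le\eta'(1+|\xi|^2)\}$ and satisfies on ${\cal U}$
\[
\log|b(\xi)|\le
\begin{cases}
-2e^{-2\eta}\,j\,\psi(\xi)\re\xi, & \re\xi\ge0,\\
\phantom{-}2e^{2\eta}\,j\,\psi(\xi)\,|\re\xi|, & \re\xi\le0.
\end{cases}
\]
\end{lemma}

\begin{proof}
The function $\psi(iy)/\pi$ is a probability density in $y\in\mathbb R$. The Cayley transform carries it to a continuous, strictly positive density on the unit circle. Such a density is a uniform limit of its Poisson integrals. By Riemann sums, it is then a uniform limit of finite convex combinations of Poisson kernels.

Returning to the half-plane, we obtain finitely many points $\omega$ with $\re\omega>0$, and positive weights $\gamma_\omega$ summing to $1$, such that
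\[
e^{-\eta}<\frac1{\psi(\xi)}\sum_\omega\gamma_\omega\frac{\re\omega}{|\xi+\overline\omega|^2}<e^{\eta}
\]
on the imaginary axis, including $\infty$. The middle expression is continuous on the Riemann sphere away from the points $-\overline\omega$. So for small $\eta'$, the set ${\cal U}$ avoids these points and the inequalities hold on it.

For large $j$, give each $\omega$ a multiplicity within a factor $e^{\eta}$ of $\gamma_\omega j$, with total multiplicity $j$. The lemma follows by summing
\[
\log\left|\frac{\xi-\omega}{\xi+\overline\omega}\right|
=\frac12\log\left(1-\frac{4\re\xi\,\re\omega}{|\xi+\overline\omega|^2}\right)
\le-\frac{2\re\xi\,\re\omega}{|\xi+\overline\omega|^2}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:sharp}
Fix $\delta\in(0,1)$. Let $j,N\to\infty$ with $j/N\to0$ and $j^2/(N\log N)\to\infty$, and put
\[
L=\frac{\pi^2}{4}\,\frac{\delta}{1-\delta}\,\frac{j^2}{N}.
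\]
The following hold for every $r\ge1$, with $o(1)$ terms that depend only on $\delta$, $j$ and $N$:
\begin{enumerate}
\item Every model with a separating cutset of size $r$, and self-weights at least $\delta$ behind it, satisfies $\Delta(rj)\le e^{-(1-o(1))L}\,pM$.
\item Some such model has $p=rj$, $M=1$ and $\lambda_p\ge e^{-(1+o(1))L}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\eta>0$, and take $b$ and ${\cal U}$ from Lemma \ref{lem:blaschke}. Note that $L=4\kappa j^2/(\xi_0^2N)$ and $\log N=o(L)$. The estimates below hold far enough along the sequence, and implied constants depend only on $\delta$ and $\eta$.

{\em Proof of Item 1:} Put $\alpha=e^{-4\eta}j/N$ and $\xi=\alpha(s+\kappa)$. As a function of $\phi$, $b$ is then a Blaschke product of degree $j$ on the unit disk. In the Hardy space $H^2$ of that disk, let ${\cal F}$ be the orthogonal complement of $bH^2$. It has dimension $j$. Decompose $G_{tc}=f_{tc}+D$ orthogonally, with $f_{tc}\in{\cal F}$ and $D\in bH^2$. By \eqref{eq:bounded}, $D/b$ has $H^2$ norm at most $H_{tc}$. Therefore
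\begin{equation}\label{eq:point}
|D|\le H_{tc}\,|b|\,(1-|\phi|^2)^{-1/2}.
\end{equation}

We estimate the Taylor coefficients of $D$ in $z$ by a contour integral. Write $x=\re s$, and take the contour
\[
x=X\max\{0,|\xi|^2-\xi_0^2\},\qquad X=\frac{\kappa}{(1-e^{-\eta})\xi_0^2}.
\]
It bounds the intersection of the half-plane $x\ge0$ with a disk. For small $\alpha$, it encloses $s=1$ and its $\xi$-image lies in ${\cal U}$. In the $z$-plane it encloses $0$ and consists of two circular arcs in $|z|\le1$, so its length is at most $4\pi$. The value of $X$ is chosen so that, on the contour,
\begin{equation}\label{eq:level}
\big(\kappa+(1-e^{-\eta})x\big)\,\psi(\xi)=\kappa/\xi_0^2 .
\end{equation}

At points of the contour with $x>0$ we have $|\xi|>\xi_0$. Hence, on the whole contour,
\[
N\log\frac1{|z|}\le\frac{2Nx}{|s-1|^2}=\frac{2N\alpha^2x}{|\xi-\alpha(1+\kappa)|^2}\le2e^{-3\eta}j\alpha x\,\psi(\xi).
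\]
Lemma \ref{lem:blaschke} gives $\log|b|\le-2e^{-2\eta}j\alpha(x+\kappa)\psi(\xi)$. Adding these bounds and using \eqref{eq:level},
\[
\log\big(|b|\,|z|^{-N}\big)\le-2e^{-2\eta}j\alpha\kappa/\xi_0^2=-e^{-6\eta}L/2 .
\]
Also by \eqref{eq:level}, and because $\alpha(1+\kappa)\le\xi_0$,
\[
1-|\phi|^2=\frac{4\alpha^2(1+\kappa)(x+\kappa)}{|\xi+\alpha(1+\kappa)|^2}\ge\alpha^2(x+\kappa)\psi(\xi)\ge\frac{\kappa\alpha^2}{\xi_0^2}.
\]
The last factor in \eqref{eq:point} is thus $O(N)$. Cauchy's formula gives $|D_k|\le O(N)H_{tc}\exp(-e^{-6\eta}L/2)$ for all $k<N$. From \eqref{eq:toeplitz} and Lemma \ref{lem:reduce},
\[
\Delta(rj)\le O(N^4)\exp(-e^{-6\eta}L)\,pM .
\]
Item 1 follows because $\eta$ is arbitrary.

{\em Proof of Item 2:} Take a directed ring made of $r$ segments, each consisting of a source followed by $N-1$ further nodes. A source puts weight $1$ on its predecessor. Every other node puts weight $\delta$ on itself and $q$ on its predecessor. This network is irreducible and aperiodic. Let ${\cal C}={\cal S}$.

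For $k<N$, the response $A^kB$ to each source stays in that source's segment. So $M=1$, and the Gramian is block diagonal with $r$ identical blocks. In each segment, the node at distance $\ell$ from the source has response $\phi^\ell\bmod z^N$. Let $\Phi$ be the matrix whose columns are these responses, for $1\le\ell<N$. We first bound its $j$th largest singular value $\sigma_j(\Phi)$ from below.

This time put $\alpha=e^{4\eta}j/N$ and $\xi=\alpha s$. Let ${\cal R}$ consist of the functions
\[
f=\frac{\text{a polynomial in $\xi$ of degree at most $j$}}{\prod_{i=1}^j(\xi+\overline\omega_i)}
\]
that vanish at $z=0$. This space has dimension $j$. Take $f\in{\cal R}$ with $\max_{|z|=1}|f|=1$. The maximum principle for $f/b$ gives $|f|\le|b|$ on $\re\xi\le0$. We use this fact twice.

First, the strip $-\alpha\kappa\le\re\xi\le0$ lies in ${\cal U}$. So $f$ is analytic on $|\phi|\le1$, and Lemma \ref{lem:blaschke} bounds it on the boundary $\re\xi=-\alpha\kappa$. Writing $f=\sum_{\ell\ge1}v_\ell\phi^\ell$, we get
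\begin{equation}\label{eq:coef}
\Big(\sum_\ell|v_\ell|^2\Big)^{1/2}\le\exp\big(2e^{2\eta}j\alpha\kappa/\xi_0^2\big)=\exp(e^{6\eta}L/2).
\end{equation}

Second, let $R=\sqrt{1+\alpha^2}$. On the annulus $1\le|z|\le R$ we have $0\le-\re\xi\le\alpha|\xi+\alpha|^2/4$, so the annulus is mapped into ${\cal U}\cup\{\infty\}$. Since $|\xi+\alpha|^2\psi(\xi)\le e^\eta$, Lemma \ref{lem:blaschke} gives $\log|f|\le e^{3\eta}j\alpha/2=e^{-\eta}N\alpha^2/2$ there. By Cauchy's estimate, the Taylor coefficients of $f$ in $z$ satisfy
\[
\sum_{k\ge N}|f_k|\le\frac{R}{R-1}\exp\Big(\frac N2\big(e^{-\eta}\alpha^2-\log(1+\alpha^2)\big)\Big)\le\frac12 .
\]
The last step holds because $R/(R-1)=O(N^2)$ and $N\alpha^2/\log N\to\infty$. As $\sum_k|f_k|\ge1$, the vector $(f_k)_{k<N}$ has two-norm at least $1/(2\sqrt N)$.

That vector equals $\Phi v$, where $v=(v_\ell)_{1\le\ell<N}$. In particular, the linear map $f\mapsto v$ is injective on ${\cal R}$. The max--min principle and \eqref{eq:coef} now give
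\[
\sigma_j(\Phi)\ge\frac{1}{2\sqrt N}\exp(-e^{6\eta}L/2).
\]

The targets are selected by the maximal-volume argument \cite{gtz}. Let the rows of $V$ be the $j$ leading right singular vectors of $\Phi$. Choose a set $J$ of $j$ columns that maximizes $|\det V_J|$. By Cramer's rule, the entries of $V_J^{-1}V$ have modulus at most $1$. Hence $\|V_J^{-1}\|=\|V_J^{-1}V\|\le N$, and
\[
\|\Phi_Jw\|\ge\sigma_j(\Phi)\|V_Jw\|\ge\sigma_j(\Phi)\|w\|/N\qquad\text{for all }w.
\]
Take as targets the nodes indexed by $J$ in each segment. Then $p=rj$ and $\lambda_p\ge\exp(-e^{6\eta}L)/(4N^3)$. Item 2 follows because $\eta$ is arbitrary.
\end{proof}

Item 2, with $j+1$ in place of $j$, gives a model with $\Delta(rj)\ge e^{-(1+o(1))L}pM$. The constant $\pi^2/4$ in Item 1 is therefore optimal. This remains so if cutsets are not allowed to contain sources: placing each source one node upstream of its cutset node, with zero self-weight, only delays the responses by one step.

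\medskip
For fixed $j$, the factor in Theorem \ref{thm:main} tends to $1$ as the horizon grows. We now show that a long horizon cannot remove the bottleneck. The role of $N$ is taken over by $K/r$, where
\[
K=\tr(I-\hA)^{-1}.
\]
The $i$th term of this trace is the expected number of visits to $i$, before ${\cal C}$ is reached, by the Markov chain with transition matrix $A$ started at $i$. For instance, $K=\nu/q$ if the self-weights behind the cutset equal $\delta$ and there are no other cycles there.

\begin{lemma}\label{lem:free}
Let $\delta>0$ and $0\le\tau<1$, and put
\[
\mu=\frac{1-\tau}{1+\tau},\qquad \Theta=(\hA-\tau I)(I-\tau\hA)^{-1},\qquad Z=\tfrac12(I+\Theta).
\]
Let $j,d\ge1$ be integers with $\tr Z\le d\le\nu$, and suppose that
\[
\exp\Big(-2\kappa\mu j\big(1-\sqrt{(\tr Z)/d}\,\big)^2\Big)\le\epsilon\le\frac1{14}.
\]
Then, for every horizon $N$:
\begin{enumerate}
\item $\Delta(d-1+rj)\le4\kappa^{-1}(j/\mu)^2\epsilon^2\,pM$.
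\item If all $n$ self-weights are at least $\delta$, then $\Delta(d-1+r(j+2))\le64\kappa^{-1}\delta^{-2}(j/\mu)^6\epsilon^2\,p$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work with real row vectors indexed by ${\cal V}$. Let $g(z)=\sum_kg_kz^k$ have real, square-summable $r\times m$ coefficients; it will be chosen at the end. Put $\Sigma=\sum_kg_kg_k^T$ and $M_g=\max_c\Sigma_{cc}$. Let $|v|_g$ be the $H^2$ norm of $vG(z)g(z)$ in the variable $z$. For $\epsilon_0>0$, define
\[
Y=\sum_{\ell\ge0}P^\ell\big(Q\Sigma Q^T+\epsilon_0I\big)(P^\ell)^T,\qquad \|v\|^2=vYv^T .
\]
The matrix $Y$ is positive definite, and $\|vP\|\le\|v\|$. The $t$th row sums of the matrices $P^\ell Q$ are nonnegative and add up to $1$, so $Y_{tt}\le M_g+O(\epsilon_0)$. Operator norms and singular values below refer to the inner product given by $Y$.

{\em Step 1: comparing the two norms.} By \eqref{eq:phi}, $(I-P)G=\sum_\ell c_\ell P^\ell Q$, where $c_0=\phi$ and $c_\ell=\phi^\ell(\phi-1)$ for $\ell\ge1$. For $|z|=1$ and $z\ne1$, identity \eqref{eq:defect} gives $1-|\phi|^2=\delta|1-\phi|^2$. Hence $\sum_\ell|c_\ell|^2\le1+1/\delta$. Applying the Cauchy--Schwarz inequality in $\ell$ and integrating over the circle,
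\begin{equation}\label{eq:s1}
|v(I-\hA)|_g^2\le q^2(1+1/\delta)\sum_\ell vP^\ell Q\Sigma Q^T(P^\ell)^Tv^T\le\kappa^{-1}\|v\|^2 .
\end{equation}

{\em Step 2: removing $rj$ dimensions.} We use the identity that underlies the ADI iteration (cf.\ \cite{penzl,baker}):
\[
\Big(\frac{1-\tau z}{z-\tau}I-\Theta\Big)G(z)=\frac{(1-\tau^2)z}{z-\tau}(I-\tau\hA)^{-1}\hB .
\]
Suppose that $u\Theta^i(I-\tau\hA)^{-1}\hB=0$ for $0\le i<j$. These are $rj$ linear conditions. They give $u\Theta^jG=\big(\frac{1-\tau z}{z-\tau}\big)^juG$, and the scalar factor has modulus one on $|z|=1$. Thus
\begin{equation}\label{eq:s2}
|u|_g=|u\Theta^j|_g .
\end{equation}

{\em Step 3: singular values of $\Theta^j$.} Since $\hA=\delta I+qP$, we have the usual inequality for averaged maps:
\[
\|v\hA\|^2=\delta\|v\|^2+q\|vP\|^2-\delta q\|v-vP\|^2\le\|v\|^2-\kappa\|v(I-\hA)\|^2 .
\]
Any $w$ can be written as $w=v(I-\tau\hA)$, and then $w(I-\Theta)=(1+\tau)v(I-\hA)$. It follows that
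\[
\|w\|^2-\|w\Theta\|^2=(1-\tau^2)\big(\|v\|^2-\|v\hA\|^2\big)\ge4\kappa\mu\|w(I-Z)\|^2 .
\]
In particular, $\Theta$ is a contraction. The Hilbert--Schmidt norm of $Z$ therefore satisfies
\[
\|Z\|_{HS}^2=\tfrac14\big(\nu+2\tr\Theta+\|\Theta\|_{HS}^2\big)\le\tr Z .
\]
Sum the inequality for $w$ over the $d$ leading singular vectors of $\Theta$. By Minkowski's inequality,
\[
\sum_{i\le d}\big(1-\sigma_i(\Theta)^2\big)\ge4\kappa\mu\big(\sqrt d-\sqrt{\tr Z}\big)^2 .
\]
Horn's inequality \cite[Theorem 3.3.4]{hj} states that $\prod_{i\le d}\sigma_i(X_1X_2)\le\prod_{i\le d}\sigma_i(X_1)\sigma_i(X_2)$ for square matrices $X_1,X_2$. Together with $\sigma\le e^{-(1-\sigma^2)/2}$, it gives
$\sigma_d(\Theta^j)\le\prod_{i\le d}\sigma_i(\Theta)^{j/d}\le\epsilon$.
Hence
\begin{equation}\label{eq:s3}
\|w\Theta^j\|\le\epsilon\|w\|\quad\text{on a subspace of codimension }d-1 .
\end{equation}

{\em Step 4: combining the estimates.} We have $I-\Theta^j=\Xi(I-\hA)$, where
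\[
\Xi=(1+\tau)(I-\tau\hA)^{-1}\sum_{i<j}\Theta^i,\qquad \|\Xi\|\le j/\mu .
\]
For $l\in\{0,2\}$, relate three vectors by
\[
v=w(I-\Theta^j)^{l+1}=u(I-\hA)^l .
\]
These relations are invertible, since $\hA$ and $\Theta$ have their spectra in the open unit disk. Suppose that $w$ lies in the subspace of \eqref{eq:s3}, and that $u$ meets the conditions of Step 2. Expanding the power gives $\|v\|\ge(1-7\epsilon)\|w\|\ge\|w\|/2$. Moreover, $u\Theta^j=w\Theta^j\Xi^{l+1}(I-\hA)$. From \eqref{eq:s1}--\eqref{eq:s3},
\begin{equation}\label{eq:s4}
|u|_g^2\le4\kappa^{-1}(j/\mu)^{2l+2}\epsilon^2\|v\|^2
\end{equation}
for all $v$ in a subspace of codimension at most $d-1+rj$.

To pass to eigenvalues, suppose that $vW({\cal V},N)v^T\le\gamma\|v\|^2$ on a subspace of codimension at most $d'<p$. That subspace contains $p-d'$ vectors supported on ${\cal T}$ which are orthonormal in the Euclidean sense. Ky Fan's minimum principle then gives
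\begin{equation}\label{eq:s5}
\Delta(d')\le\gamma\sum_{t\in{\cal T}}Y_{tt}\le\gamma p\big(M_g+O(\epsilon_0)\big).
\end{equation}
This bound is trivial for $d'\ge p$.

{\em Proof of Item 1:} Take $l=0$, and let $g$ have rows $h_c$, $c\in{\cal C}$. Then $M_g=M$, and $vW({\cal V},N)v^T\le|v|_g^2$ by \eqref{eq:rep}. Apply \eqref{eq:s4} and \eqref{eq:s5}, and let $\epsilon_0\to0$.

{\em Proof of Item 2:} Take $l=2$. Let $h^\infty$ consist of the rows of $(I-zA)^{-1}B$ indexed by ${\cal C}$, and put $g=(1-z)^2h^\infty$. The matrix $(A-\delta I)/q$ is now stochastic. For $|z|<1$, each row of $(I-zA)^{-1}$ therefore has one-norm at most
\[
\frac1{|1-\delta z|(1-|\phi|)}\le\frac{4}{\delta|1-z|^2},
\]
by \eqref{eq:defect}. So $g$ is bounded, and $M_g\le16/\delta^2$.

Impose the $2r$ further conditions $u\hB=u\hA\hB=0$. Using $(I-\hA)G=\hB+(1-z^{-1})G$ twice, we obtain $z^2vGh^\infty=uGg$. As $Gh^\infty$ is the untruncated response on ${\cal V}$, it follows that $vW({\cal V},N)v^T\le|u|_g^2$ for every $N$. Apply \eqref{eq:s4} and \eqref{eq:s5}, and let $\epsilon_0\to0$.
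\end{proof}

\begin{theorem}\label{thm:free}
Consider a separating cutset of size $r$, behind which there are $\nu$ nodes, all with self-weights at least $\delta>0$. The following hold for every horizon $N$:
\begin{enumerate}
\item For every integer $j\ge1$,
\[
\Delta(2rj)\le256\Big(1+\frac{K^2}{\kappa r^2}\Big)\exp\Big(-\frac{\kappa\,rj^2}{8K}\Big)\,pM .
\]
\item Suppose that all $n$ self-weights lie in $[\delta,1-\delta]$, and that $p\ge(1-\delta/16)\nu$. There are constants $c_1,c_2>0$, depending only on $\delta$, such that
\[
\lambda_p\le e^{-c_1\nu/r}\qquad\text{whenever }\nu\ge c_2r .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\em Proof of Item 1:} We may assume that $2rj<\nu$, as otherwise the left side vanishes. Note that $\nu\le K$. Expanding $Z=\frac{1-\tau}2(I+\hA)(I-\tau\hA)^{-1}$ and using $\tr\hA^k\ge0$,
\[
\tr Z=\frac{1-\tau}2\Big(\nu+(1+\tau)\sum_{k\ge1}\tau^{k-1}\tr\hA^k\Big)\le\frac{1-\tau^2}2K\le2\mu K .
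\]
Choose $d=rj$ and $\mu=rj/(8K)$, so that $\tr Z\le d/4$. Put $\epsilon=e^{-\kappa\mu j/2}$. If $\epsilon\le1/14$, Item 1 of Lemma \ref{lem:free} gives the claim. Otherwise, $\Delta(2rj)\le pM\le196\epsilon^2pM$ by Theorem \ref{thm:main}.

{\em Proof of Item 2:} Take $\tau=0$, so that $\mu=1$ and $\tr Z=(\nu+\tr\hA)/2\le(1-\delta/2)\nu$. Choose
\[
d=\lceil(1-\delta/4)\nu\rceil,\qquad j=\lfloor\delta\nu/(8r)\rfloor-2,\qquad \epsilon=e^{-\kappa\delta^2j/32}.
\]
Then $1-\sqrt{(\tr Z)/d}\ge\delta/8$. So Lemma \ref{lem:free} applies once $\nu/r$ is large enough in terms of $\delta$. We have $d-1+r(j+2)\le(1-\delta/8)\nu$, and hence the tail in Item 2 of the lemma contains at least $\delta\nu/16\ge\delta p/16$ eigenvalues. Therefore
\[
\lambda_p\le1024\,\kappa^{-1}\delta^{-3}j^6e^{-\kappa\delta^2j/16}.
\]
For large $\nu/r$, this is at most $e^{-c_1\nu/r}$ with $c_1=\kappa\delta^3/256$.
\end{proof}

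Item 2 does not involve $M$, which grows without bound as $N\to\infty$. The consequences of the three theorems for target control are collected next.

\begin{theorem}\label{thm:energy}
For models with a separating cutset of size $r$ and self-weights at least $\delta$ behind it:
\begin{enumerate}
\item $E_{\max}\ge\frac12\exp\big(\delta\lfloor p/(2r)\rfloor^2/N\big)\,E_{\cal C}$.
\item Let $\delta$, $j$ and $N$ be as in Theorem \ref{thm:sharp}. The infimum of $E_{\max}/E_{\cal C}$ over all such models with $p=rj$ targets is
\[
\exp\Big(\Big(\frac{\pi^2}4+o(1)\Big)\frac{\delta}{1-\delta}\,\frac{p^2}{r^2N}\Big).
\]
\end{enumerate}
In addition, suppose that a network has all self-weights in $[\delta,1-\delta]$, with $\delta>0$, and that $n-m\ge c_2m$. Then the worst-case energy for steering all $n$ nodes is at least $e^{c_1(n-m)/m}$, for every horizon and every placement of the $m$ sources.
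\end{theorem}

\begin{proof}
For $rj<p$ we have $(p-rj)\lambda_p\le\Delta(rj)$. Item 1 follows from Theorem \ref{thm:main} with $j=\lfloor p/(2r)\rfloor$. For Item 2, apply Item 1 of Theorem \ref{thm:sharp} with $j-1$ in place of $j$. This gives $\lambda_p\le je^{-(1-o(1))L}M$, where $\log j=o(L)$. Item 2 of that theorem supplies the matching model.

For the last statement, apply Item 2 of Theorem \ref{thm:free} with ${\cal C}={\cal S}$ and all other nodes as targets. By interlacing, $\lambda_{\min}(W(N))\le\lambda_p$.
\end{proof}

Thus, for fixed $\delta>0$, steering $p$ targets through $r$ nodes at a cost comparable to $E_{\cal C}$ requires a horizon of order at least $(p/r)^2$. A rank count requires only $p/r$ steps. Adding sources upstream of the cutset does not relax this requirement.

\section{Examples}

{\em A delay line.} Take a ring with one source followed by $N$ nodes. Let all self-weights be zero, except that the last node has self-weight $1/2$, which makes the ring aperiodic. Let the source be the cutset, and let the next $N-1$ nodes be the targets. Then $M=1$ and $W({\cal T},N)=I$. A small cutset alone therefore forces no decay.

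{\em A ring with self-weights.} Take a directed ring of $n=m\ell$ nodes, with all self-weights equal to $\delta\in(0,1/2]$ and $m$ equally spaced sources. For $N=\ell$, the controllability matrix splits into $m$ blocks. Each block represents the substitution $f(x)\mapsto f(\delta+qx)$ on polynomials of degree less than $\ell$. Its inverse is $f(x)\mapsto f((x-\delta)/q)$, whose columns have one-norm at most $((1+\delta)/q)^\ell$. Hence
\[
\lambda_{\min}(W(N))\ge\frac mn\Big(\frac{1-\delta}{1+\delta}\Big)^{2n/m}.
\]
By interlacing, the same bound holds for every principal submatrix. So the exponent in Item 2 of Theorem \ref{thm:free} has the best possible order in $\nu/r$. The best value of $c_1$ is not determined here.

{\em A biased line.} Take a line of $n\ge3$ nodes with self-weights $1/2$. Each interior node puts weight $0.45$ on its left neighbor and $0.05$ on its right neighbor, and each end node puts weight $1/2$ on its only neighbor. The ratio of the extreme eigenvector centralities is at least $9^{n-3}$. The network is reversible and its spectrum is symmetric about $1/2$, so its second eigenvalue is at least $1/2$. The upper bound on $\lambda_{\min}(W(N))$ in \cite[Theorem 1]{bof} is then at least $9^{n-3}4^{-n}$, which diverges. In contrast, Theorem \ref{thm:energy} shows that $\lambda_{\min}(W(N))$ tends to zero exponentially in $n/m$, uniformly in $N$.

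\end{document}
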